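# AdamW on Wide Networks: A Sharp Stability Criterion and Almost Sure Non-Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The known failures of AdamW at infinitesimal step size use specially built objectives. We show that failure is typical for a broad class of neural networks. Fix any momentum parameters $\beta_1<\beta_2$, any learning rate, and any positive weight decay. Train a smooth network of arbitrary depth with a mean-field readout, using exact gradients and noisy labels. Suppose that the last hidden layer is wide enough, the outputs are numerous enough, and AdamW's stabilizing constant is small enough. Then, from almost every initial state, AdamW either oscillates forever or converges to a network that nearly ignores its input. On two-layer tanh, sigmoid, softplus, and linear networks, it oscillates forever. These results hold both for the discrete algorithm and for its continuous-time limit. They rest on a stability criterion valid in every dimension: as the stabilizing constant vanishes, stability of the continuous-time dynamics is decided by the matrix $\nabla^2f+\kappa\,\mathrm{Diag}|\nabla f|$, where $\kappa$ is an explicit function of the hyperparameters.

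## 1 Introduction

AdamW [1] is used to train most large neural networks, and the theory of its implicit bias describes where it ends up *if* it converges [2, 3]. Su, Chen and Liu [3] showed that its equilibria can be unstable even with exact gradients and infinitesimal steps. In the usual regime $\beta_1<\beta_2$, their example is a tuned quartic in one variable. They left open the stability boundary in higher dimensions and the relevance of the instability to neural networks. One unstable equilibrium says little about a network, which has many other minima to converge to.

**Our contributions.** First, we find the stability boundary in every dimension, in the limit of a small stabilizing constant (Section 3). Second, and this is our main result, we show that on sufficiently large networks *every* equilibrium whose predictions depend appreciably on the input is unstable (Section 4). To our knowledge, this is the first proof that AdamW fails to converge on typical neural network problems for a reason other than gradient noise or step size.

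**A criterion in every dimension.** Write $a=(1-\beta_1)/\eta$ and $b=(1-\beta_2)/\eta$, where $\eta$ is the learning rate, and let $\lambda$ be the weight decay. For $a>b$, the relevant quantity is

$$\kappa=\frac{(a+b)(a+\lambda)(b+\lambda)}{(a-b)(a+b+\lambda)}. \tag{1}$$

We always have $\kappa\ge\lambda$, and $\kappa\approx\lambda+(1-\beta_2)/\eta$ when $a\gg b+\lambda$. As the stabilizing constant $e$ tends to zero, an equilibrium of the continuous-time dynamics is stable if $\nabla^2f+\kappa\,\mathrm{Diag}|\nabla f|$ is positive definite, and unstable if this matrix has a negative eigenvalue (Theorem 3.2). Thus a weight pressed against AdamW's implicit constraint $\|\lambda x\|_\infty\le1$ is held there only with stiffness $\kappa|\partial_if|$.

**Non-convergence on wide networks.** Consider one neuron of the last hidden layer. The gradients of its outgoing weights fill an interval around zero, so some of these weights are held very weakly. Together they contribute a negative curvature that grows logarithmically with the size of the network. Once this logarithm exceeds a constant times $\kappa^2$, only networks with nearly constant predictions can be stable (Theorem 4.1). The argument is insensitive to the earlier layers, and it covers both the squared loss and cross-entropy. For linear networks we prove more: one fixed problem defeats every choice of $\beta_1<\beta_2$ once $e$ is small (Theorem 4.3).

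## 2 Background

Let $f:\mathbb R^d\to\mathbb R$ be $C^2$ and let $\lambda,e>0$. With exact gradients, AdamW is

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla f(x_{t-1}),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla f(x_{t-1})^2,\\
x_t&=x_{t-1}-\eta_t\Big(\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+e}+\lambda x_{t-1}\Big).
\end{aligned} \tag{2}
$$

We assume $\beta_1,\beta_2\in(0,1)$, $0<\eta_t<1/\lambda$, and $\eta_t\to\eta>0$. The small-step limit with $a,b$ fixed is

$$\dot x=-\frac m{\sqrt v+e}-\lambda x,\qquad\dot m=a(\nabla f(x)-m),\qquad\dot v=b(\nabla f(x)^2-v). \tag{3}$$

Statements about "AdamW" apply to both (2) and (3). The condition $\beta_1<\beta_2$ is equivalent to $a>b$.

The two systems have the same equilibria: $m=g$, $v=g^2$, and $\lambda x=-g/(|g|+e)$, where $g=\nabla f(x)$. By [3, Theorem 3.1], their positions are exactly the stationary points in $\{\|\lambda x\|_\infty<1\}$ of the *implicit objective*

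$$F(x)=f(x)+\sum_iR(x_i),\qquad R(u)=-e|u|-\frac e\lambda\log(1-\lambda|u|).$$

The derivative $R'$ is an increasing bijection from $(-1/\lambda,1/\lambda)$ onto $\mathbb R$.

At an equilibrium, write $H=\nabla^2f(x)$, $\hbar=|g|+e$, and $r=|g|/\hbar$. Then $\nabla^2F=H+\mathrm{Diag}(\lambda\hbar^2/e)$. In the variables $(x,m,h)$ with $h=\sqrt v$, the linearization of (3) is

$$J=\begin{bmatrix}-\lambda I&-\mathrm{Diag}(1/\hbar)&\mathrm{Diag}(g/\hbar^2)\\ aH&-aI&0\\ b\,\mathrm{Diag}(\operatorname{sign}g)H&0&-bI\end{bmatrix}.$$

The linearization $J_\eta$ of (2), as $t\to\infty$, is the map

$$m^+=\beta_1m+(1-\beta_1)Hx,\quad h^+=\beta_2h+(1-\beta_2)\operatorname{sign}(g)Hx,\quad x^+=(1-\eta\lambda)x-\eta\Big(\frac{m^+}\hbar-\frac{gh^+}{\hbar^2}\Big).$$

We set $\operatorname{sign}0=0$. The dynamics are not differentiable in a coordinate with $g_i=0$, but Lemma 2.2 covers this case.

**Definition 2.1.** An equilibrium of (3) is **Hurwitz stable** if all eigenvalues of $J$ have negative real part. It is **linearly unstable** if one has positive real part. An equilibrium of (2) is linearly unstable if $J_\eta$ has an eigenvalue of modulus greater than one.

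**Lemma 2.2.** For Lebesgue-almost every initial state $(x_0,m_0,v_0)\in\mathbb R^{2d}\times(0,\infty)^d$, if $x_t$ converges, then the state converges to an equilibrium that is not linearly unstable.

The proof is in Appendix A.1. It also covers the usual initialization $m_0=v_0=0$ in (2), provided that $x_0$ has a density and the first two gradients receive arbitrarily small independent noise with a density.

**Convergence.** We say that AdamW converges if $x_t$ does. When $a\ge b$, the Cauchy–Schwarz inequality bounds $m_t/(\sqrt{v_t}+e)$ uniformly in time, so every trajectory is bounded. Non-convergence therefore means persistent oscillation.

**Notation.** Products, quotients, and scalar functions of vectors act coordinatewise. We write $u_+=\max(u,0)$.

## 3 Stability of AdamW in Any Dimension

Assume $a\ge b$, and put $\chi(s)=(s+a)(s+b)(s+\lambda)=s^3+\alpha_2s^2+\alpha_1s+\alpha_0$. Let $D(s)$ be the diagonal matrix with entries

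$$D_i(s)=\ell_i\,\frac{\chi(s)}{s+z_i},\qquad\ell_i=\frac{\hbar_i}{a-r_ib},\qquad z_i=\frac{ab(1-r_i)}{a-r_ib}\in(0,b].$$

Since $\hbar_i(1-r_i)=e$, we have $H+D(0)=\nabla^2F$.

**Lemma 3.1.** A number $s$ with $\Re s\ge0$ is an eigenvalue of $J$ if and only if $H+D(s)$ is singular. If $s>0$ and $H+D(s)/(1+\eta s)$ is singular, then $1+\eta s$ is an eigenvalue of $J_\eta$.

*Proof.* In both cases, the eigenvector equations for the moments give $m=\frac a{s+a}Hx$ and $h=\frac b{s+b}\operatorname{sign}(g)Hx$. The remaining equation, with $\eta=0$ in the case of $J$, is

$$(s+\lambda)x_i=-\frac{1+\eta s}{\hbar_i}\Big(\frac a{s+a}-\frac{r_ib}{s+b}\Big)(Hx)_i .$$

This rearranges to $D_i(s)x_i+(1+\eta s)(Hx)_i=0$. ∎

**Theorem 3.2 (Stability criterion).** Let $a>b$.

1. If $H+3\kappa\,\mathrm{Diag}(|g|+e)$ or $\nabla^2F$ has a negative eigenvalue, then the equilibrium is linearly unstable for both (2) and (3).
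2. There is a constant $C_0=C_0(a,b,\lambda)$ such that the equilibrium is Hurwitz stable whenever $H+\mathrm{Diag}\big((\kappa|g|-C_0e)_+\big)\succeq0$.
3. Suppose that equilibrium positions $x_e$ converge to $\bar x$ along a sequence $e\to0$, and that
$$M=\nabla^2f(\bar x)+\kappa\,\mathrm{Diag}|\nabla f(\bar x)|$$
is nonsingular. For all small $e$ in the sequence, the equilibrium of (3) at $x_e$ is Hurwitz stable if $M\succ0$, and linearly unstable otherwise.

We prove the first part here, since it is the only one needed for non-convergence. The others are proved in Appendix A.2.

*Proof of part 1.* Put $\omega_0=\sqrt{\alpha_0/\alpha_2}$, so that $(a-b)\kappa=\alpha_1-\omega_0^2$. The elementary inequalities $\alpha_1\alpha_2\ge9\alpha_0$ and $\alpha_1^2\ge3\alpha_0\alpha_2$ give

$$\frac{\chi(\omega_0)}{\omega_0}=\alpha_1+\omega_0^2+2\sqrt{\alpha_0\alpha_2}\le\Big(1+\frac19+\frac2{\sqrt3}\Big)\alpha_1\le\frac83\alpha_1\le3(a-b)\kappa .$$

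As $\ell_i\le\hbar_i/(a-b)$, it follows that $0<D_i(\omega_0)\le3\kappa\hbar_i$. Consider the least eigenvalue of the symmetric matrix $H+D(s)/(1+\eta s)$, with $\eta=0$ for (3). By hypothesis it is negative at $s=\omega_0$ or at $s=0$. It is continuous in $s$ and tends to $+\infty$ as $s\to\infty$. Hence it vanishes at some $s>0$, and Lemma 3.1 applies. ∎

The constant $\kappa$ diverges as $b\uparrow a$. At equality the extra condition disappears, as [3] showed in one dimension.

**Proposition 3.3.** Let $a=b$. An equilibrium of (3) is Hurwitz stable if and only if $\nabla^2F\succ0$. It is linearly unstable if and only if $\nabla^2F$ has a negative eigenvalue.

*Proof.* Here $H+D(s)=\nabla^2F+s(s+a+\lambda)E$, with $E=\mathrm{Diag}(\hbar^2/(ae))$. This is singular exactly when $s^2+(a+\lambda)s+\tau=0$ for some eigenvalue $\tau$ of $E^{-1/2}\nabla^2F\,E^{-1/2}$. Apply Lemma 3.1. ∎

## 4 Non-Convergence of AdamW on Wide Networks

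### 4.1 Networks and Data

There are $N\ge2$ training inputs, indexed by $\mu$, and $K$ outputs, indexed by $k$. A *backbone* is any $C^2$ map $\theta\mapsto\Psi(\theta)\in\mathbb R^{N\times p}$, whose row $\mu$ holds the features of input $\mu$. It is followed by a hidden layer of width $n$ and a readout:

$$q_j=\Psi(\theta)w_j+w_j^0\mathbf 1,\qquad\varphi_j=\sigma(q_j),\qquad o_k=\frac1n\sum_{j=1}^nU_{kj}\varphi_j\in\mathbb R^N. \tag{4}$$

AdamW trains all of $x=(\theta,w,w^0,U)$. In a *two-layer network*, $\Psi$ is the fixed matrix of inputs.

The factor $1/n$ is the mean-field scaling [4]. It is equivalent to training the readout $U/n$ with learning rate $\eta/n$, weight decay $n\lambda$, and stabilizing constant $ne$. This is the maximal-update scaling with the product of learning rate and weight decay held fixed [5, 6].

Given labels $y_k\in\mathbb R^N$, the objective is $f(x)=\mathcal L(o)$, where $\mathcal L$ is the squared loss or the cross-entropy with unnormalized soft labels:

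$$\mathcal L=\frac12\sum_k\|o_k-y_k\|^2\qquad\text{or}\qquad\mathcal L=-\sum_{k,\mu}y_{k\mu}\log\frac{\exp o_{k\mu}}{\sum_l\exp o_{l\mu}} .$$

Set $\mathcal Y=\mathbb R^N$ in the first case and $\mathcal Y=(0,\infty)^N$ in the second. We make three assumptions.

- **Backbone.** Every row of $\Psi(\theta)$ has $\ell_1$ norm at most $B$ when $\|\lambda\theta\|_\infty\le1$. Any fixed backbone satisfies this for some $B$.
- **Activation.** The function $\sigma$ is $C^2$. It has at most one zero and at most one critical point, and these do not coincide. This includes tanh, sigmoid, softplus, GELU, and SiLU.
- **Labels.** The vectors $y_1,y_2,\dots$ are i.i.d., with finite mean and a continuous positive density on $\mathcal Y$. The dependence between inputs is arbitrary. For the squared loss, one may take any teacher with i.i.d. integrable readout rows and add Gaussian noise of any positive variance.

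A network is **$\delta$-collapsed** if $|o_{k\mu}-o_{k\mu'}|\le\delta$ for all $k,\mu,\mu'$. Such a network makes nearly the same prediction on every training input.

### 4.2 The Main Theorem

**Theorem 4.1.** Fix $N,B,\lambda,\sigma$, the loss, the label law, and $\delta>0$. There is $c_0>0$ with the following property. Almost surely, for all sufficiently large $K$, the statements below hold for every width, every backbone, and all hyperparameters such that $a>b$ and

$$\kappa^2\le c_0\log S,\qquad S=\min\Big\{n,\ K,\ \frac1{npe}\Big\}. \tag{5}$$

1. Every equilibrium that is not $\delta$-collapsed is linearly unstable. From almost every initial state, AdamW either fails to converge or converges to a $\delta$-collapsed network.
2. Suppose that $\sigma'>0$, the network has two layers, and two of the inputs are at $\ell_1$ distance at least $\delta$. Then every equilibrium is linearly unstable. From almost every initial state, AdamW fails to converge.

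Condition (5) involves $\eta,\beta_1,\beta_2$ only through $\kappa$. Shrinking the step with $a,b$ fixed therefore does not help.

In the proof, positive constants $c,C,\rho,L,\Delta$ depend only on the quantities fixed in the theorem. Define the *residuals* $G_k=-\partial\mathcal L/\partial o_k\in\mathbb R^N$. The following lemma, proved in Appendix A.3, says that at every equilibrium they fill a ball around the origin.

**Lemma 4.2.** Almost surely, for all sufficiently large $K$, every equilibrium of every network (4), for every $e>0$, has these properties.

1. $\sum_k\|G_k\|\le CK$ and $\nabla^2\mathcal L\preceq CI$.
2. If $\|\gamma\|\le\rho$ and $K^{-1/(3N)}\le\epsilon\le1$, then at least $cK\epsilon^N$ residuals lie within distance $L\epsilon$ of $\gamma$.

*Proof of Theorem 4.1.* By Theorem 3.2(1) and Lemma 2.2, it suffices to find, at each equilibrium in question, a direction $\xi$ with

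$$Q(\xi):=\xi^\top\big(H+3\kappa\,\mathrm{Diag}(|g|+e)\big)\xi<0 .$$

Put $\epsilon=S^{-1/(3N)}$. Since $\kappa\ge\lambda$, condition (5) gives $S\ge\exp(\lambda^2/c_0)$. By choosing $c_0$ small, we may therefore assume that $\epsilon$ is below any given constant. Also, $\epsilon\ge\max\{1/n,\ npe,\ K^{-1/(3N)}\}$. Every parameter of an equilibrium is at most $1/\lambda$ in absolute value, so $\|q_j\|_\infty\le(B+1)/\lambda$.

**Step 1: a neuron whose feature vector can turn.** Suppose the incoming parameters $(w_j,w_j^0)$ of a neuron move in a direction $\zeta$ with $\|\zeta\|_\infty\le1$. Then $q=q_j$ moves with a velocity $\dot q$ satisfying $\|\dot q\|_\infty\le B+1$, and $\varphi=\varphi_j$ moves with velocity $\psi=\sigma'(q)\dot q$. We claim that there are $j$, $\zeta$, and a unit vector $\nu\in\mathbb R^N$ with

$$\langle\nu,\varphi\rangle=0,\qquad\langle\nu,\psi\rangle\ge\Delta. \tag{6}$$

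In part 1 the network is not $\delta$-collapsed, so some neuron has two preactivations $s=q_\mu$ and $t=q_{\mu'}$ with $|\sigma(s)-\sigma(t)|\ge\lambda\delta$. Let $\nu$ be supported on $\{\mu,\mu'\}$ and proportional to $(-\sigma(t),\sigma(s))$. The directions $\zeta=(0,1)$ and $\zeta=\lambda(w_j,w_j^0)$ give $\dot q=\mathbf 1$ and $\dot q=\lambda q$. The corresponding values of $\langle\nu,\psi\rangle$ are nonzero multiples of

$$\sigma(s)\sigma'(t)-\sigma(t)\sigma'(s)\qquad\text{and}\qquad t\,\sigma(s)\sigma'(t)-s\,\sigma(t)\sigma'(s).$$

If both vanish, then $\sigma(s)\sigma'(t)=\sigma(t)\sigma'(s)=0$, because $s\ne t$. This requires two zeros of $\sigma$, two critical points, or a zero that is critical, and all three are excluded. The pairs $(s,t)$ range over a compact set, so one of the two values of $|\langle\nu,\psi\rangle|$ is at least a constant. Changing the sign of $\nu$ if necessary gives (6).

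In part 2, take any neuron and the two separated inputs $\mu,\mu'$. Use the directions $\zeta=(0,1)$ and $\zeta=(\operatorname{sign}(\Psi_\mu-\Psi_{\mu'}),0)$. Restricted to the coordinates $\mu,\mu'$, the two vectors $\psi$ are bounded, and their determinant has absolute value at least $\delta\,\sigma'(q_\mu)\sigma'(q_{\mu'})\ge c$. Choose a unit vector $\nu\perp\varphi$ supported on these coordinates. Then (6) holds for one of the two directions, up to sign.

**Step 2: a harmonic sum.** We show that

$$\sum_k\Gamma(G_k)\ge cK\log S,\qquad\text{where }\ \Gamma(G)=\frac{\langle G,\psi\rangle^2}{|\langle G,\varphi\rangle|+\epsilon}. \tag{7}$$

For $\|\gamma\|\le\rho$, Lemma 4.2(2) gives

$$\sum_k\Gamma(G_k)\,\mathbf 1\{\|G_k-\gamma\|\le L\epsilon\}\ \ge\ cK\epsilon^N\inf_{\|G-\gamma\|\le L\epsilon}\Gamma(G).$$

Integrate over $\gamma$. Each indicator has integral at most $C\epsilon^N$, so

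$$\sum_k\Gamma(G_k)\ge cK\int_{\|\gamma\|\le\rho}\ \inf_{\|G-\gamma\|\le L\epsilon}\Gamma(G)\,d\gamma .$$

Choose a unit vector $\hat\varphi\perp\nu$ with $\varphi\in\mathbb R\hat\varphi$. This is possible even if $\varphi=0$. Restrict the integral to a ball of small constant radius $\rho'$ centered at $\rho\nu/2$, and assume $L\epsilon\le\rho'$. By (6) and $\|\psi\|\le C$, the numerator of $\Gamma(G)$ is then at least $(\rho\Delta/4)^2$. The denominator is at most $C(|\langle\gamma,\hat\varphi\rangle|+\epsilon)$.

The hyperplane $\hat\varphi^\perp$ passes through the center of this ball. The integral is therefore at least

$$c\int_0^{\rho'/2}\frac{du}{u+\epsilon}\ge c\log\frac1\epsilon ,$$

which proves (7).

**Step 3: a negative direction.** Let $\xi$ move the incoming parameters of the neuron by $\zeta$ and each outgoing weight $U_{kj}$ by a number $t_k$, leaving all other parameters fixed. Along this line,

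$$\dot o_k=\frac1n(t_k\varphi+U_{kj}\psi),\qquad\ddot o_k=\frac1n\big(2t_k\psi+U_{kj}\sigma''(q)\dot q^2\big).$$

By Lemma 4.2(1),

$$\xi^\top H\xi=\nabla^2\mathcal L[\dot o,\dot o]-\sum_k\langle G_k,\ddot o_k\rangle\le\frac{CK}n+\frac C{n^2}\sum_kt_k^2-\frac2n\sum_kt_k\langle G_k,\psi\rangle .$$

The gradient with respect to $U_{kj}$ is $-\langle G_k,\varphi\rangle/n$. The gradient with respect to $(w_j,w_j^0)$ is $-\frac1n\sum_{k,\mu}U_{kj}G_{k\mu}\sigma'(q_\mu)(\Psi_\mu,1)$, which has $\ell_1$ norm at most $CK/n$. Hence

$$\sum_i(|g_i|+e)\xi_i^2\le\frac{CK}n+(p+1)e+\frac1n\sum_kt_k^2\big(|\langle G_k,\varphi\rangle|+ne\big).$$

Using $\kappa\ge\lambda$ and the lower bounds on $\epsilon$, we obtain a constant $C_1$ such that

$$nQ(\xi)\le C_1\kappa K-2\sum_kt_k\langle G_k,\psi\rangle+C_1\kappa\sum_kt_k^2\big(|\langle G_k,\varphi\rangle|+\epsilon\big).$$

Choose each $t_k$ to minimize the right side. By (7),

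$$nQ(\xi)\le C_1\kappa K-\frac1{C_1\kappa}\sum_k\Gamma(G_k)\le\frac K{C_1\kappa}\big(C_1^2\kappa^2-c\log S\big).$$

This is negative under (5) when $c_0$ is small. ∎

### 4.3 Linear Networks

In Theorem 4.1 the required width grows with $\kappa$. For linear networks a fixed width suffices. Take the squared loss, $\sigma(u)=u$, no biases, and a fixed input matrix $\Psi\in\mathbb R^{N\times p}$ of rank $p\ge2$. The labels are as before.

**Theorem 4.3.** Fix $\lambda>0$ and a width $n\ge p^3$. Almost surely, for every $\kappa_0<\infty$ there is $K_0$ with the following property. For each $K\ge K_0$ there is $e_0>0$ such that every equilibrium is linearly unstable whenever $a>b$, $\kappa\le\kappa_0$, and $e<e_0$. AdamW then fails to converge from almost every initial state. If $n\ge3^p$, then $K_0$ can be chosen independently of $\kappa_0$.

The proof is in Appendix A.4. Stability would push the neurons onto the boundary of a cube, where some of them must be linearly dependent, and such a dependence produces a negative direction. The same mechanism operates in small problems.

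**Example 4.4.** Let $\lambda=1$ and $f(U,W)=\frac12\|Y-UW^\top\|_F^2$, where $U,W\in\mathbb R^{2\times5}$. Suppose each entry of $Y$ is within $1/2$ of the corresponding entry of

$$\begin{bmatrix}10&10\\10&-10\end{bmatrix}.$$

For every $a>b$ and all sufficiently small $e$, AdamW fails to converge from almost every initial state.

**Remark 4.5 (What restores stability).** The objectives in this section do have good equilibria, since $F$ attains its minimum. If $a=b$, no local minimum of $F$ is linearly unstable for (3), however small $e$ is (Proposition 3.3). The modified optimizer AdamMe has the same equilibria as AdamW, and for $b\le4a$ its bounded continuous-time trajectories started inside the cube approach the equilibrium set [3, Theorem 4.8]. The failure thus comes from combining decoupled weight decay with unequal momentum rates.

## 5 Related Works

**Stability and implicit bias of AdamW.** Xie and Li [2] proved that a convergent full-batch run with $\beta_1\le\beta_2$ and $e=0$ ends at a KKT point of an $\ell_\infty$-constrained problem. Chen et al. [7] obtained such a constraint for Lion. The closest work is Su, Chen and Liu [3]. We take from it the implicit objective, the linearization, and the observation that unequal momentum rates can destabilize a minimum. It gives an exact criterion in one dimension and a sufficient condition in higher dimensions. Its examples exhibit single unstable equilibria, with the oscillations shown numerically. Stability thresholds for a frozen preconditioner [8, 9] describe a different effect, in which a large step drives an eigenvalue through $-1$.

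**Other non-convergence results.** Earlier negative results use adversarial online losses [10, 11], cycles caused by a finite step [12], or persistent gradient noise [13, 14]. Wang and Ning [15] construct a non-convergent trajectory of a continuous-time AdamW model. Their example uses a degenerate minimum and a designed second-moment field different from the squared gradient. Our results use exact gradients, survive the small-step limit, and hold for almost every data set and initial state in the stated class.

**Techniques.** Lemma 2.2 adapts the stable-manifold argument for avoiding saddle points [16, 17]. The proof of Theorem 3.2(2) uses the standard device of excluding imaginary eigenvalues along a homotopy. The idea that many weakly held variables can destabilize a state is familiar from the theory of marginal stability in glasses [18]. Moving two identical neurons in opposite directions, as in Appendix A.4, goes back to Fukumizu and Amari [19].

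**Relation to convergence theorems.** The positive results for AdamW have hypotheses that exclude our setting. Zhou et al. [20] let the weight decay vanish over time, and Li et al. [21] require it to be small relative to the training horizon. Wang and Ning [14, 15] require a strictly positive second-moment field, and their global results choose the weight decay small after fixing the objective. We fix the weight decay and let the network grow.

## 6 Conclusions

For $\beta_1<\beta_2$ and small $e$, the stability of continuous-time AdamW is governed by the matrix $\nabla^2f+\kappa\,\mathrm{Diag}|\nabla f|$. On wide networks with many outputs, the resulting condition fails at every equilibrium that is not collapsed. The hypothesis that AdamW converges, on which its implicit-bias theory rests, is therefore false for almost every run on a natural class of two-layer networks. Within our setting, convergence to a non-collapsed network requires $\kappa$ to grow at least like $\sqrt{\log S}$. This can be arranged by lowering the learning rate at fixed $\beta_1,\beta_2$, or by moving $\beta_2$ toward $\beta_1$.

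**Limitations.** First, Theorem 4.1 is asymptotic. It needs sizes exponential in $\kappa^2$, and its constants depend on the number of inputs and on the label law, so it does not certify non-convergence for a model of practical size. Second, it concerns the regime in which weight decay prevents the network from fitting all labels. It does not cover interpolating networks, ReLU activations, persistent minibatch noise, or learning rates that tend to zero. Third, exactly zero initial moments are covered only with the small initial noise described after Lemma 2.2. Finally, we do not bound the amplitude of the oscillations or their effect on the loss.

## A Deferred Proofs

### A.1 Unstable Equilibria Are Avoided

*Proof of Lemma 2.2.* If $x_t$ converges, then so do $\nabla f(x_t)$, $m_t$, and $v_t$, and the limit is an equilibrium. It remains to show that the initial states converging to linearly unstable equilibria form a null set.

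Fix such an equilibrium $z_*$, and let $I=\{i:g_i=0\}$. Write the state $(x,m,h)$ as $z=(y,h_I)$. Let $A$ be the block of $J_\eta$, or of $\exp J$, acting on $y$. The block acting on $h_I$ is decoupled and stable, so $A$ has an eigenvalue of modulus greater than one.

**Local estimates.** We claim that there is $L$ with the following property. For every $\epsilon>0$ there are a bounded open neighborhood $\mathcal N$ of $z_*$ and a time $t_0$ such that two trajectories staying in $\mathcal N$ from a time $t\ge t_0$ onward satisfy

$$\|\Delta y^+-A\Delta y\|\le\epsilon\|\Delta z\|,\qquad\|\Delta h_I^+\|\le(1+\epsilon)\|\Delta h_I\|+L\|\Delta y\|. \tag{8}$$

Here $\Delta$ denotes their difference at time $t$, and the superscript $+$ denotes time $t+1$.

For (2), $h_i^+$ is the Euclidean norm of $(\sqrt{\beta_2}\,h_i,\sqrt{1-\beta_2}\,\partial_if(x))$. The triangle inequality gives the second bound. Moreover, $y^+$ is a $C^1$ function of $(y,h_I^+,\eta_t,\beta_1^t,\beta_2^t)$ near the limiting values of these variables. At those values its derivative in $y$ is $A$, and its derivative in $h_I^+$ vanishes because $m_I=0$. This gives the first bound.

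For (3), $\dot y$ is a $C^1$ function of $(y,h_I)$ near $z_*$, and its derivative in $h_I$ vanishes at $z_*$. Also,

$$h_i(t+\tau)^2=\exp(-b\tau)h_i(t)^2+b\int_0^\tau\exp(-b(\tau-s))\,\partial_if(x_{t+s})^2\,ds .$$

The triangle inequality gives $\|\Delta h_I(t+\tau)\|\le\|\Delta h_I(t)\|+C\sup_{[t,t+\tau]}\|\Delta y\|$. By Grönwall's inequality,

$$\sup_{[t,t+1]}\|\Delta y\|\le C\big(\|\Delta y(t)\|+\epsilon'\|\Delta h_I(t)\|\big),$$

where $\epsilon'\to0$ as $\mathcal N$ shrinks. These bounds and variation of constants give (8).

**An invariant cone.** Split $y=y_u+y_s$ along $A$-invariant subspaces, the first of which is nonzero. Choose the splitting and the norms so that $\|Ay_u\|\ge\rho_u\|y_u\|$ and $\|Ay_s\|\le\rho_s\|y_s\|$, with $1<\rho_s<\rho_u$. Put $X=\|\Delta y_u\|$ and $Y=\|\Delta y_s\|+\tau\|\Delta h_I\|$. Choosing first $\tau$ and then $\epsilon$ small, we obtain from (8)

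$$X^+\ge\rho_uX-\vartheta(X+Y),\qquad Y^+\le\rho_sY+\vartheta(X+Y),\qquad\text{with }4\vartheta<\rho_u-\rho_s .$$

If $X>Y$, then $X^+>Y^+$ and $X^+\ge(\rho_u-2\vartheta)X$. The difference then grows without bound, which is impossible inside $\mathcal N$. Hence $X\le Y$. The time-$t$ states of trajectories that remain in $\mathcal N$ thus lie on a Lipschitz graph over the coordinates $(y_s,h_I)$, which is a null set.

**Pulling back.** On $\{h>0\}$, the flow of (3) consists of local $C^1$ diffeomorphisms. So does the iteration (2): each step is a moment update followed by a position update, and both have triangular Jacobians with nonzero diagonal. Preimages of null sets are therefore null. Countably many neighborhoods $\mathcal N$ cover all linearly unstable equilibria, and a trajectory converging to one of them eventually stays in one of these neighborhoods. A countable union over neighborhoods and integer times completes the proof. ∎

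For the variant with $m_0=v_0=0$, let $g_1,g_2$ be the two noisy gradients, so that $(x_0,g_1,g_2)$ has a density. In each coordinate, the Jacobian determinant of $(g_1,g_2)\mapsto(m_2,v_2)$ is a nonzero multiple of $\beta_1g_2-\beta_2g_1$. For fixed $g_1,g_2$, the map $x_0\mapsto x_2$ is affine and invertible. Hence $(x_2,m_2,v_2)$ has a density, and the proof applies from time $2$.

### A.2 The Stability Criterion

From $\hbar_i(1-r_i)=e$ we get $(a-b)\ell_i=\hbar_i-be/(a-r_ib)$ and $\ell_iz_i=abe/(a-r_ib)^2$. Therefore

$$|g_i|-\frac{be}{a-b}<(a-b)\ell_i\le|g_i|+e,\qquad0<\ell_iz_i\le\frac{abe}{(a-b)^2}. \tag{9}$$

*Proof of Theorem 3.2(2).* For $\omega\ge0$, set

$$T_i=\frac{(\alpha_2-z_i)\omega^2+\alpha_1z_i-\alpha_0}{z_i^2+\omega^2}.$$

Direct calculation gives $\Im D_i(\mathrm i\omega)=\ell_i\omega T_i$ and

$$\Re D_i(\mathrm i\omega)=\ell_i\,\frac{z_i(\alpha_0-\alpha_2\omega^2)+\omega^2(\alpha_1-\omega^2)}{z_i^2+\omega^2}=\ell_i(\alpha_1-\omega^2-z_iT_i). \tag{10}$$

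The numerator of $T_i$ increases with $\omega$, and at $\omega_0$ it equals $z_i(\alpha_1-\omega_0^2)>0$. Thus $\Im D(\mathrm i\omega)\succ0$ for $\omega>\omega_0$.

Now let $\omega\le\omega_0$. The first expression in (10) is positive. For the second, we have $\alpha_1-\omega^2\ge(a-b)\kappa$ and

$$T_i\le\alpha_2+\frac{(\alpha_1z_i-\alpha_0)_+}{z_i^2}\le\alpha_2+\frac{\alpha_1^2}{4\alpha_0}.$$

Together with (9), this gives $\Re D_i(\mathrm i\omega)>(\kappa|g_i|-C_0e)_+$ for a suitable $C_0(a,b,\lambda)$. By hypothesis, $\vartheta H+\Re D(\mathrm i\omega)\succ0$ for all $\vartheta\in[0,1]$.

In both ranges of $\omega$, we have $\xi^*(\vartheta H+D(\mathrm i\omega))\xi\ne0$ for every nonzero $\xi\in\mathbb C^d$. Replace $H$ by $\vartheta H$ in the real matrix $J$. By Lemma 3.1, no eigenvalue meets the imaginary axis as $\vartheta$ runs over $[0,1]$. At $\vartheta=0$ the eigenvalues are $-\lambda,-a,-b$, so all eigenvalues have negative real part at $\vartheta=1$. ∎

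*Proof of Theorem 3.2(3).* Write $M(t)=\nabla^2f(\bar x)+t\,\mathrm{Diag}|\nabla f(\bar x)|$. If $M(\kappa)\succ0$, part 2 applies for small $e$. If $M(3\kappa)$ has a negative eigenvalue, part 1 applies.

In the remaining case, $M(\kappa)$ has a negative eigenvalue and $\det M(t)=0$ for some $t\in(\kappa,3\kappa]$. The cubic $\chi(s)-(a-b)ts$ satisfies $\alpha_2(\alpha_1-(a-b)t)<\alpha_0$. It strictly violates the Routh–Hurwitz inequality, so it has a root $s_0$ with $\Re s_0>0$.

By (9), locally uniformly on $\{\Re s>0\}$,

$$\det(H+D(s))\longrightarrow\det M\Big(\frac{\chi(s)}{(a-b)s}\Big)\qquad\text{as }e\to0 .$$

The limit vanishes at $s_0$. It is not identically zero, because the polynomial $\det M(\cdot)$ is nonzero at $\kappa$. By Rouché's theorem, $\det(H+D(s))$ has a zero near $s_0$ for small $e$. Lemma 3.1 completes the proof. ∎

### A.3 The Residuals Fill a Ball

We use the Vapnik–Chervonenkis inequality [22, Chapters 12–13]. For a class of sets of VC dimension $V$, the empirical measure $P_K$ of $K$ independent samples from $P$ satisfies

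$$\Pr\big(\sup|P_K-P|>s\big)\le8(K+1)^V\exp(-Ks^2/32).$$

By the Borel–Cantelli lemma, almost surely,

$$\sup|P_K-P|\le K^{-2/5}\quad\text{for all large }K. \tag{11}$$

Every semialgebraic family of sets, such as the family of balls, has finite VC dimension [23, Chapter 5].

*Proof of Lemma 4.2.* By the strong law of large numbers, for all large $K$ we have $\sum_k\|y_k\|\le CK$. For cross-entropy we also have $\sum_ky_{k\mu}\ge cK$ for each $\mu$.

Fix an equilibrium, and let $o(u)=\frac1n\sum_ju_j\varphi_j$ for $\|\lambda u\|_\infty<1$. All these vectors lie in a fixed cube $\mathcal O\subset\mathbb R^N$. The residuals can be written as $G_k=y_k-\nabla A(o_k)$, where, for the two losses respectively,

$$A(o)=\tfrac12\|o\|^2\qquad\text{or}\qquad A(o)=\sum_\mu\pi_\mu\exp o_\mu,\quad\pi_\mu=\frac{\sum_ky_{k\mu}}{\sum_k\exp o_{k\mu}}.$$

We regard the numbers $\pi_\mu\in[c,C]$ as frozen at the equilibrium. In both cases $cI\preceq\nabla^2A\preceq CI$ on $\mathcal O$. The Hessian $\nabla^2\mathcal L$ is bounded above by the block-diagonal matrix with blocks $\nabla^2A(o_k)$. This proves the first claim.

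For $y\in\mathbb R^N$, let $u(y)$ be the unique minimizer of the strictly convex function

$$u\mapsto A(o(u))-\langle y,o(u)\rangle+\sum_jR(u_j).$$

It exists because $R$ is a barrier. Put $O(y)=o(u(y))$ and $G(y)=y-\nabla A(O(y))$. The minimizer is characterized by

$$R'(u_j)=\tfrac1n\big\langle y-\nabla A(o(u)),\varphi_j\big\rangle\qquad\text{for all }j. \tag{12}$$

Since $\nabla F=0$, row $k$ of $U$ solves (12) with $y=y_k$. Hence $G_k=G(y_k)$.

The map $G$ is Lipschitz. Indeed, (12) and the monotonicity of $R'$ give $\langle G(y)-G(y'),O(y)-O(y')\rangle\ge0$. Therefore

$$c\|O(y)-O(y')\|^2\le\langle y-y',O(y)-O(y')\rangle .$$

So $O$ is $(1/c)$-Lipschitz, and $G$ is $L$-Lipschitz for a constant $L$.

The map $G$ also attains every value. Given $\gamma$, define $u$ by $R'(u_j)=\langle\gamma,\varphi_j\rangle/n$, and set $y_\gamma=\gamma+\nabla A(o(u))$. Then $u$ solves (12) with $y=y_\gamma$, so $G(y_\gamma)=\gamma$. For cross-entropy, every entry of $\nabla A$ lies in $[c,C]$ on $\mathcal O$. Thus, for either loss, there are a constant $\rho$ and a compact set $\mathcal Y_0\subset\mathcal Y$ such that $y_\gamma\in\mathcal Y_0$ whenever $\|\gamma\|\le\rho$. Neither depends on the width, the backbone, $e$, or the equilibrium.

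A ball of radius $\epsilon\le1$ centered in $\mathcal Y_0$ has probability at least $2c\epsilon^N$. By (11), for all large $K$, every such ball with $\epsilon^N\ge K^{-1/3}$ contains at least $cK\epsilon^N$ labels. The labels within $\epsilon$ of $y_\gamma$ have residuals within $L\epsilon$ of $\gamma$. ∎

### A.4 Linear Networks

**Reductions.** Replace each label by its least-squares coefficient vector in $\mathbb R^p$, and equip $\mathbb R^p$ with the inner product $\langle w,w'\rangle=w^\top\Psi^\top\Psi w'$. Rescale the parameters by $\lambda$ and the labels by $n\lambda^2$. Up to a positive factor and an additive constant, the objective becomes

$$f(U,W)=\frac12\sum_k\|y_k-Wu_k\|^2 .$$

Here $W\in\mathbb R^{p\times n}$ has columns $w_j$, and $u_k$ is row $k$ of $U$. The constraint set is now the unit cube. The new labels have finite mean and a density bounded below on compact sets.

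Call a point of the cube a *KKT point* if $x_i=-\operatorname{sign}g_i$ whenever $g_i\ne0$. Call it *$t$-stable* if, in addition, $H+t\,\mathrm{Diag}|g|\succeq0$. Every limit of equilibria as $e\to0$ is a KKT point. Suppose that equilibria with $\kappa\le\kappa_0$ that are not linearly unstable exist for arbitrarily small $e$. By compactness and Theorem 3.2(1), there is then a $t$-stable point with $t=3\kappa_0/\lambda$. It therefore suffices to rule out $t$-stable points.

At a KKT point, the residuals $G_k=y_k-Wu_k$ satisfy

$$U_{kj}\langle G_k,w_j\rangle=|\langle G_k,w_j\rangle|. \tag{13}$$

This says that $Wu_k$ is the projection of $y_k$ onto $Z=W[-1,1]^n$. Write $G_W(y)$ for $y$ minus its projection onto $Z$. Let $\varrho$ bound the norm of every point of every such $Z$.

**Lemma A.1.** For every $\tau>0$ there is $c>0$ such that the following holds almost surely, for all large $K$ and all $W\in[-1,1]^{p\times n}$. Let $\{w_j\}_{j\in I}$, with $1\le|I|\le p-1$, span a parallelepiped of $|I|$-dimensional volume at least $\tau$. Let $\nu$ be a unit vector orthogonal to these columns. Then at least $cK$ labels lie in the set

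$$\mathcal S=\big\{y:\ \|y\|\le2\varrho+3,\quad G_W(y)\perp w_j\ \ (j\in I),\quad\langle G_W(y),\nu\rangle\ge1\big\}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the complement of the span of these columns. Take $\bar y$ in the range of $\Pi$ with $\|\bar y-(\varrho+2)\nu\|\le1$, and let $\bar z$ be its nearest point in $\Pi Z$. The fiber $Z\cap\Pi^{-1}(\bar z)$ contains a translate of $\sum_{j\in I}[-w_j,w_j]$.

For $z$ in this fiber, put $y=z+\bar y-\bar z$. Every $z'\in Z$ satisfies

$$\langle y-z,z'-z\rangle=\langle\bar y-\bar z,\Pi z'-\bar z\rangle\le0 .$$

Hence $G_W(y)=\bar y-\bar z$. It follows that $y\in\mathcal S$ and $\Pi y=\bar y$. By Fubini's theorem, the volume of $\mathcal S$, and hence its probability, is at least a constant times $\tau$. The sets $\mathcal S$ form a semialgebraic family, so (11) completes the proof. ∎

*Proof of Theorem 4.3.* Work on the probability-one event on which Lemma A.1 holds for all rational $\tau$ and, for large $K$, two further properties hold. The first is $\sum_k\|y_k\|\le CK$. The second is that the residuals span $\mathbb R^p$ for every $W$. This holds as soon as some $p$ labels, written in an orthonormal basis, form a matrix with least singular value greater than $\varrho\sqrt p$.

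Consider a $t$-stable point. For a direction $\xi=(\dot U,\dot W)$, put $\dot o_k=W\dot u_k+\dot Wu_k$. Then

$$Q(\xi)=\sum_k\|\dot o_k\|^2-2\sum_k\langle G_k,\dot W\dot u_k\rangle+t\sum_i|g_i|\xi_i^2\ge0. \tag{14}$$

Call $\xi$ *flat* if all three sums vanish. A flat direction lies in the kernel of $Q$, so by polarization

$$\sum_k\langle G_k,\dot W\dot u_k'+\dot W'\dot u_k\rangle=0\qquad\text{for every direction }(\dot U',\dot W'). \tag{15}$$

**Step 1: neurons orthogonal to a nonzero residual are linearly independent.** Suppose that $W\gamma=0$, where $\gamma\ne0$ is supported on neurons orthogonal to $G_k$. The direction with $\dot u_k=\gamma$ and all other components zero is flat. By (15), $\langle G_k,\dot W'\gamma\rangle=0$ for every $\dot W'$, so $G_k=0$.

**Step 2: every neuron lies on the boundary of $[-1,1]^p$.** If $w_j$ is interior, its gradient vanishes, so $\sum_kU_{kj}G_k=0$. Pairing with $w_j$ and using (13) gives $\sum_k|\langle G_k,w_j\rangle|=0$. The residuals span $\mathbb R^p$, so $w_j=0$. This contradicts Step 1.

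**Step 3: neurons in the same relatively open face coincide.** Let $w_1,w_2$ lie in such a face, and put $\omega=w_1-w_2$. Their gradients vanish in the free coordinates of the face, so $\sum_kU_{kj}\langle G_k,\omega\rangle=0$ for $j=1,2$. With (13), this gives

$$\sum_k\Big(|\langle G_k,w_2\rangle|-U_{k1}\langle G_k,w_2\rangle\Big)+\sum_k\Big(|\langle G_k,w_1\rangle|-U_{k2}\langle G_k,w_1\rangle\Big)=0 .$$

Every term is nonnegative, so every term vanishes. Comparing with (13), we see that $U_{k1}=U_{k2}$ unless $G_k$ is orthogonal to both neurons. Hence the direction

$$\dot w_1=-\dot w_2=\omega,\qquad\dot U_{k2}=-\dot U_{k1}=U_{k1}-U_{k2}$$

is flat. Applying (15) to the direction that moves only $U_{k1}$ gives $\langle G_k,\omega\rangle=0$ for every $k$. Thus $\omega=0$.

**Step 4: no two neurons coincide.** By Step 2, the neurons have norm bounded below. Lemma A.1 with $|I|=1$ gives, for each neuron, a nonzero residual orthogonal to it. By Step 1, the neuron cannot be repeated.

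Steps 1–4 hold for all $K$ beyond a threshold independent of $t$. They place the neurons in distinct proper faces of the cube, of which there are $3^p-1$. This proves the theorem when $n\ge3^p$.

**Step 5: width $n\ge p^3$.** At most $2p$ neurons lie in the relative interiors of facets. Every other neuron has two coordinates of absolute value one, so it lies in one of the $p(p-1)$ hyperplanes on which two coordinates agree up to sign. Since $p^3>2p+p(p-1)^2$, one hyperplane contains $p$ neurons, and these are linearly dependent.

Fix $t$, and suppose that $t$-stable points exist for infinitely many $K$. Along a subsequence, $W\to\bar W$. The columns of $\bar W$ are nonzero, and some $p$ of them are dependent. Choose a minimal dependent subset $I\cup\{j_0\}$ of these, so that $1\le|I|\le p-1$. Let $\gamma$ be supported on it, with $\bar W\gamma=0$ and $\gamma_{j_0}=1$.

For large $K$, the columns of $W$ indexed by $I$ span a volume bounded below. Choose a unit vector $\nu$ orthogonal to them. By Lemma A.1, at least $cK$ rows have $y_k\in\mathcal S$. Set $\dot u_k=s\gamma$ on these rows, where $s>0$, set $\dot w_{j_0}=\nu$, and set all other components to zero. On these rows the residuals are bounded and orthogonal to $w_j$ for $j\in I$. Moreover,

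$$\langle G_k,w_{j_0}\rangle=\langle G_k,W\gamma\rangle,\qquad W\gamma\to0 .$$

Substituting into (14) gives

$$Q(\xi)/K\le C(1+t)-2cs+o(1)\,s^2\qquad\text{as }K\to\infty .$$

The right side is negative if we take first $s$ and then $K$ large. This is a contradiction. ∎

*Proof of Example 4.4.* Consider a $t$-stable point. We have $\|UW^\top\|_{\mathrm{op}}\le10$, while the least singular value of $Y$ is at least $10\sqrt2-1$. The two residuals are therefore independent, and Steps 1–3 apply. By changing the signs of neurons together with their outgoing weights, we may assume that each neuron is $(1,1)$, $(1,-1)$, $(1,s)$, or $(s',1)$, with $|s|,|s'|<1$.

Suppose that two neurons share an open edge. They coincide by Step 3, and neither residual is orthogonal to them by Step 1. By (13), they have the same outgoing weights. Moving them in opposite directions along the edge is then flat, and (15) makes both residuals orthogonal to the edge. This is impossible.

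So at least three of the five neurons are vertices, and one vertex is repeated. By symmetry, assume that it is $(1,1)$. Use the basis $(1,1),(1,-1)$. The face of $Z$ with outward normal $(1,-1)$ is a segment parallel to $(1,1)$. Its first coefficient ranges over an interval of half-length at least $2$ with midpoint in $[-1,1]$, and its second coefficient is at most $5$.

The label $y_2$ has first coefficient in $[-\frac12,\frac12]$ and second coefficient at least $9.5$, so it projects onto this face. Its residual is nonzero and orthogonal to the repeated neuron, contradicting Step 1. ∎
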